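# Mutual information between the spectra of two coupled random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mutual information $I_N$ between the two complete spectra of the hermitian two-matrix model, for confining polynomial potentials and with no smallness assumption on the coupling. For all such potentials, $I_N=O(N^{1/2+\varepsilon})$. For regular potentials (densities positive inside their supports, regular edges, no outliers, and no filling fraction shared by a gap of each spectrum), $I_N$ is bounded. If moreover each spectrum has one cut, $I_N$ converges to an explicit constant determined by the smoothed two-point functions, and asymptotically all the dependence is carried by the traces of fixed powers. These hypotheses hold whenever the action is convex. At a critical point $I_N$ can diverge. The main tool is a two-sided bound on the mixed Hessian of the logarithm of the Harish-Chandra–Itzykson–Zuber integral, valid for every size and all real spectra.

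---

The hermitian two-matrix model is the probability law proportional to
$$
e^{-N\operatorname{tr}(V(M)+\tilde V(\tilde M)-M\tilde M)}\,dM\,d\tilde M
$$
on pairs of $N\times N$ hermitian matrices. Any nonzero coupling can be scaled to 1. Throughout, $V$ and $\tilde V$ are real polynomials, and the action $\mathcal V(s,t)=V(s)+\tilde V(t)-st$ is at least $c(s^2+t^2)-C$ for some $c>0$.

Eynard [1] studied this model by a saddle point method. He found that the connected correlation between an eigenvalue of $M$ and one of $\tilde M$ is of order $N^{-2}$, and concluded that the two spectra are uncorrelated in the large $N$ limit. But there are $N^2$ such pairs, and the interaction is of order $N^2$. The two-point function therefore does not say how far the joint law is from a product.

We take up this question for the complete ordered spectra $x$ of $M$ and $y$ of $\tilde M$. Let $I_N=I(x;y)$ be their mutual information, that is, the relative entropy of their joint law with respect to the product of its marginals. By unitary invariance, it is also the information that the whole matrix $\tilde M$ holds about the spectrum of $M$.

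Guionnet [3] proved that the spectral densities converge, and local universality was obtained for even potentials, one of them quartic, in [4]. The closest earlier work is by Figalli and Guionnet [5]. For small coupling they constructed approximate transport maps and showed that the local statistics are those of independent matrices. Kolupaiev [6] proved independence of local statistics for correlated Wigner-type matrices. For Gaussian potentials the joint law is given by a Mehler expansion [7]. We know of no earlier bound on $I_N$, uniform in $N$, for general potentials outside the perturbative regime.

We prove the following.

* For all potentials, $I_N=O(N^{1/2+\varepsilon})$ (Theorem 2).
* For potentials that are regular in the sense of Section 2.3, with any number of cuts, $I_N$ is bounded (Theorem 3).
* For regular potentials with one cut in each spectrum, in particular for every convex action,
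$$I_N\longrightarrow-\tfrac12\sum_j\log(1-\sigma_j^2),$$
where the $\sigma_j$ are the canonical correlations defined by the smoothed two-point functions of [1, 2] (Theorem 4).

In the last case, the microscopic structure of the spectra thus contributes nothing to the limit. Section 2.6 shows that the independence predicted in [1] can fail at a critical point.

Section 1 contains the new deterministic estimate. Section 2 applies it to the model. The longer verifications are in three appendices. Constants $c,C$ do not depend on $N$. *Overwhelming probability* means probability $1-O(N^{-A})$ for every $A$.

## 1. The angular integral

For $x,y\in\mathbb R^n$, viewed as diagonal matrices, the formula of [8] reads
$$
Z_n(x,y)=\int_{U(n)}e^{N\operatorname{tr}(xUyU^*)}dU=\frac{\prod_{k<n}k!}{N^{n(n-1)/2}}\,\frac{\tau_n(x,y)}{\Delta(x)\Delta(y)},\qquad \tau_n=\det(e^{Nx_iy_j}),
\tag{1.1}
$$
where $\Delta$ is the Vandermonde determinant. Put $F=\log Z_n$. The joint density of the spectra is proportional to
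$$e^{F(x,y)}\Delta(x)^2\Delta(y)^2\prod_i e^{-NV(x_i)-N\tilde V(y_i)} .$$
Define
$$
D_{ij}=\frac1N\,\frac{\partial^2F}{\partial x_i\partial y_j},\qquad
\square F=F(x,y)+F(x',y')-F(x,y')-F(x',y).
$$
With $u=x'-x$ and $v=y'-y$,
$$
\square F=N\int_0^1\!\!\int_0^1\langle u,\,D(x+su,\,y+tv)\,v\rangle\,ds\,dt. \tag{1.2}
$$

**Lemma 1.** *Let $\mathsf X(x)$ and $\mathsf Y(y)$ take finitely many values. Let $(x',y')$ be a conditionally independent copy of $(x,y)$ given $(\mathsf X,\mathsf Y)$. Then*
$$I(x;y\,|\,\mathsf X,\mathsf Y)\le\tfrac12\,\mathbb E\,\square F .$$
*Without conditioning, the right side also bounds the relative entropy of the product law with respect to the joint law.*

*Proof.* The conditional joint law has a density $e^{F(x,y)}a(x)b(y)$ with respect to the product of its marginals. The cross difference of the logarithm of this density is $\square F$. Hence $\frac12\mathbb E\,\square F$ is the sum of the relative entropies in the two directions, averaged over the conditioning. ∎

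### 1.1 The mixed Hessian

For a nondecreasing $x$, put $\mathcal E(x)=N\sum_k(x_{k+1}-x_k)^2$.

**Theorem 1.** *For all nondecreasing $x,y\in\mathbb R^n$, the matrix $D$ is doubly stochastic with positive entries. For $i<i'$ and $j<j'$,*
$$
0\le\log\frac{D_{ij}D_{i'j'}}{D_{ij'}D_{i'j}}\le 2N\Big(\sum_{i\le k<i'}(x_{k+1}-x_k)^2\sum_{j\le l<j'}(y_{l+1}-y_l)^2\Big)^{1/2}. \tag{1.3}
$$
*Consequently $|\log (nD_{ij})|\le2\sqrt{\mathcal E(x)\mathcal E(y)}$ for all $i,j$.*

*Proof.* Let $x^{+i}$ be $x$ with $x_i$ repeated, and let $x^{-i}$ be $x$ with $x_i$ deleted. Border the matrix $(e^{Nx_ky_l})$ by the derivative of its $i$-th row and of its $j$-th column. By the Desnanot–Jacobi identity, $\tau_n^2\,\partial_{x_i}\partial_{y_j}\log\tau_n$ is the bordered determinant times the $(i,j)$ cofactor. This is the classical Toda equation. Dividing by the Vandermonde factors gives
$$
D_{ij}=\frac1n\,\frac{Z_{n+1}(x^{+i},y^{+j})\,Z_{n-1}(x^{-i},y^{-j})}{Z_n(x,y)^2}>0. \tag{1.4}
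$$
Translating all $y_j$ by $t$ adds $Nt\sum x_i$ to $F$, and symmetrically. So $D$ is doubly stochastic, and its operator norm is 1.

By (1.4), the logarithm in (1.3) is the sum of two cross differences $\square F$, in sizes $n+1$ and $n-1$. Sort all the configurations. The nonzero entries of $x^{+i'}-x^{+i}$, and those of $x^{-i}-x^{-i'}$, are then the spacings $x_{k+1}-x_k$ with $i\le k<i'$. The same holds for $y$. Now (1.2) gives (1.3).

Finally, with $g=2\sqrt{\mathcal E(x)\mathcal E(y)}$, we have $e^{-g}D_{ij'}D_{i'j}\le D_{ij}D_{i'j'}\le e^{g}D_{ij'}D_{i'j}$ for all indices. Sum over $i'$ and $j'$. ∎

Controlling a positive matrix by its cross ratios is an idea of Birkhoff [9]. Here the cross ratios are themselves controlled by the same matrix in the neighbouring sizes.

For the quantiles of a smooth density $\rho$, one has $\mathcal E\approx\int dt/\rho(t)$, which is finite at a square-root edge. The next step adapts Theorem 1 to irregular spacings and to several cuts.

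### 1.2 Spectra with edges and gaps

Set
$$\ell=\lceil N^{1/10}\rceil,\qquad w=(\ell/N)^{2/3}.$$
Divide $\{1,\dots,N\}$ into intervals, called clusters. Let $d_k$ be the distance from $k$ to the nearer end of its cluster. A nondecreasing $x$ is *$K$-dense* if
$$
x_{k+\ell}-x_k\le K\ell N^{-2/3}(\ell+d_k)^{-1/3}\qquad\text{whenever $k$ and $k+\ell$ are in one cluster.} \tag{1.5}
$$
Two divisions into clusters are *$K$-separated* if all their interior break points are at distance at least $N/K$ from each other and from $0$ and $N$. Write $\|u\|_*=\max_k|\sum_{i\ge k}u_i|$.

**Proposition 1.** *Fix two $K$-separated divisions. If $x,x'$ are $K$-dense for the first and $y,y'$ for the second, then for large $N$*
$$|\square F|\le C_K\,\|x-x'\|_*\,\|y-y'\|_* .$$

*Proof.* Condition (1.5) is convex. By (1.2) it suffices to prove, for $K$-dense $x,y$, that
$$
N|\langle u,Dv\rangle|\le C\|u\|_*\|v\|_* . \tag{1.6}
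$$
Fix a cluster $A$ of $x$ and a cluster $B$ of $y$. We refer to the left inequality of (1.3) as total positivity.

*Step 1: the cross ratios of $D$ on $A\times B$ are bounded.* By the proof of Theorem 1, we must bound $N\langle u,D'v\rangle$. Here $u,v\ge0$ consist of spacings inside $A$ and $B$. The matrix $D'$ belongs to configurations of size $N\pm1$ that satisfy (1.5) with a larger constant.

Cut the clusters into windows of between $\ell$ and $2\ell$ indices. By (1.5), the sums of the spacings over the windows are $O(w)$, and their squares add up to $O(\ell/N)$. By (1.3), the logarithmic cross ratios of $D'$ on a window times a cluster are $O(Nw\sqrt{\ell/N})=o(1)$.

Put $\phi_k=\sum_{l\in B}D'_{kl}$. For each window $W\subset A$ there is therefore a probability vector $\pi$ on $B$ with
$$\tfrac12\phi_k\pi_l\le D'_{kl}\le2\phi_k\pi_l\qquad(k\in W,\ l\in B).$$
By total positivity, $\sum_{l\le l_0}D'_{kl}$ decreases in $k$. Thus $\phi$ has total variation at most 2.

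Let $\bar u$ be $u$ averaged over each window. Then $\sum_Wu_k\phi_k\le\sum_W\bar u_k\phi_k+Cw\operatorname{osc}_W\phi$, so that
$$\langle u,D'v\rangle\le4\langle\bar u,D'v\rangle+Cw^2 .$$
Treating $v$ in the same way, we get $\langle u,D'v\rangle\le16\|\bar u\|_2\|\bar v\|_2+Cw^2\le C/N$.

*Step 2: $D_{ij}\le C/N$.* We first show that $\sum_{J\times J}D\ge cN$ for every interval $J$ of at least $N/K$ indices. Group the indices into those before $J$, in $J$ and after $J$. This gives a $3\times3$ matrix $m$ with nonnegative $2\times2$ minors, whose row sums equal its column sums.

Such a matrix is a nonnegative combination of directed cycles. Five cycles pass through the middle index, so one of them has weight at least $|J|/5$. By total positivity, the product of the entries along this cycle is at most the product of the corresponding diagonal entries. Hence $m_{22}\ge N(|J|/5N)^3$.

Let $i\in A$ and $j\in B$. If $|i-j|\ge N/K$, take for $J$ the interval between $i$ and $j$. Otherwise take $J=A\cap B$, which has at least $N/K$ elements by separation. For $i',j'\in J$ we have $D_{ij}D_{i'j'}\le CD_{ij'}D_{i'j}$, by total positivity in the first case and by Step 1 in the second. Summing over $i',j'$ proves the claim.

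*Step 3: bounded variation.* Expand arrays on $A\times B$ in the indicators of the quadrants $\{i\ge k,\,j\ge l\}$. The $\ell^1$ norm of the coefficients is an algebra norm, since an intersection of quadrants is a quadrant.

Let $h=D_{i_0j_0}$ be the largest entry of the block, and write
$$D_{ij}=h^{-1}D_{ij_0}D_{i_0j}\,e^{G_{ij}} .$$
The array $G$ vanishes on row $i_0$ and column $j_0$. Its mixed differences are nonnegative, and their sum is bounded by Step 1. So $G$ and $e^G$ have bounded norm.

By total positivity, $1/D_{ij_0}=\sum_lD_{il}/D_{ij_0}=\alpha_i+\beta_i$, where $\alpha\ge0$ increases and $\beta\ge0$ decreases. On $A$ we have $\alpha+\beta\ge\frac12(\alpha+1/h)$, and likewise with $\beta$. Two telescoping sums then bound the variation of $i\mapsto D_{ij_0}$ on $A$ by $8h$. The same holds for $j\mapsto D_{i_0j}$.

The block therefore has norm $O(h)=O(1/N)$. Summing over the boundedly many blocks gives (1.6). ∎

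## 2. The 2-matrix model

### 2.1 Orthogonal polynomials

Let $p_n,q_n$ be the monic polynomials with
$$\langle p_n,q_m\rangle:=\iint p_n(s)q_m(t)e^{-N\mathcal V(s,t)}ds\,dt=h_n\delta_{nm}.$$
They exist, and $h_n>0$ [10]. Put
$$\chi_n(s)=h_n^{-1}\int q_n(t)e^{-N\mathcal V(s,t)}dt,\qquad c_n(z)=\int\frac{\chi_n(s)}{z-s}\,ds .$$
Write $\mathbb E_n$ for the model of size $n$ with the same parameter $N$ in the exponent. The eigenvalues of $M$ then have a density proportional to $\det p_{j-1}(x_i)\,\det\chi_{j-1}(x_i)$. Their mean density is $\varrho_n=\sum_{j<n}p_j\chi_j$, and $p_n(z)=\mathbb E_n\det(z-M)$.

Let $d=\deg\tilde V'$ and $\eta=|\operatorname{Im}z|$. On polynomials in $s$, let $\hat x$ be multiplication by $s$, and let $\hat y=V'(\hat x)-\frac1N\partial_s$. Integration by parts shows that $\hat y$ is adjoint to multiplication by $t$.

Appendix 1 proves the following for $n=N+O(1)$ and some constant $R$. The symmetric statements hold for $\tilde M$.

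* **(P1)** For $t\ge R$, the probability that $\|M\|>t$ is at most $e^{-cNt^2}$. The zeros of $p_n$ lie in $[-R,R]$ and interlace those of $p_{n+1}$. Hence $(p_{n+1}/p_n)^{\pm1}$ and its logarithmic derivative are $O(1/\eta)$ for bounded $z$.
* **(P2)** In the basis $p_n$, the operators $\hat x$ and $\hat y$ are band matrices with bounded entries near $(N,N)$. The polynomial $\hat xp_n$ is a combination of $p_{n-d},\dots,p_{n+1}$ whose two extreme coefficients are bounded away from 0. Also $c\le h_n/h_{n-1}\le C$.
* **(P3)** $|p_n(z)c_n(z)|\le\pi/\eta$.

### 2.2 Fluctuations of the eigenvalues

Andréief's identity gives the usual formulas
$$
\mathbb E|\det(z-M)|^2=\frac{\operatorname{Im}(p_{N+1}\overline{p_N})}{\operatorname{Im}z},\qquad
\mathbb E|\det(z-M)|^{-2}=\frac{\operatorname{Im}(c_{N-2}\overline{c_{N-1}})}{\operatorname{Im}z}.
$$
Let $u(z)=\log|\det(z-M)/p_N(z)|$. By (P1) and (P3), $\mathbb E\,e^{\pm2u(z)}\le C\eta^{-6}$ for bounded $z$. As in the one-matrix model [13], such exponential moments imply rigidity.

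Let $\Lambda$ be a tent function of height 1 and half-width $\delta\le2R$, centred in $[-R,R]$. Extend it to $\mathbb C$ by a smooth cutoff in $\operatorname{Im}z$ at scale $\delta$. The Laplacian of the extension has bounded total mass, spread in $\operatorname{Im}z$ with density $O(1/\delta)$. Integrating it against $u$ gives, for every $q<\infty$,
$$
\Big\|\sum_i\Lambda(x_i)-\sum_i\Lambda(z_i)\Big\|_{L^q}\le C_q\log(2+1/\delta), \tag{2.1}
$$
where $z_1<\dots<z_N$ are the zeros of $p_N$.

Since $|F|\le N^2\|M\|\|\tilde M\|$, the complement of an event of overwhelming probability contributes $o(1)$ in Lemma 1. We use this without further comment.

**Theorem 2.** *For all confining polynomial potentials and every $\varepsilon>0$, $I_N=O(N^{1/2+\varepsilon})$.*

*Proof.* On $[-R,R]$, a ramp across a dyadic interval of length about $1/N$ is a bounded combination of $O(\log N)$ tents. Put $L=\lceil N^\varepsilon\rceil$, and set $z_i=\pm R$ for indices out of range. By (2.1), with overwhelming probability every $x_i$ lies in
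$$[z_{i-L}-C/N,\ z_{i+L}+C/N].$$
The lengths $\delta_i$ of these intervals add up to $O(L)$.

Cut the $i$-th interval into $\lceil\delta_i\sqrt N\rceil$ equal pieces. Let $\mathsf X$ record which pieces are occupied, with one extra value for failure. Its entropy is $O(L\sqrt N)$. Two configurations occupying the same pieces satisfy $N\|x-x'\|_2^2\le CL\sqrt N$.

Define $\mathsf Y$ likewise. By Theorem 1, $|\square F|\le N\|x-x'\|_2\|y-y'\|_2$. Now use Lemma 1 and
$$
I(x;y)\le\operatorname{Ent}(\mathsf X,\mathsf Y)+I(x;y\,|\,\mathsf X,\mathsf Y), \tag{2.2}
$$
where $\operatorname{Ent}$ is the Shannon entropy. ∎

From now on, $\mathsf X_k$ is the vector of centred traces $\operatorname{tr}M^j-\mathbb E\operatorname{tr}M^j$, $1\le j\le k$, each clipped to $[-k,k]$ and rounded to the nearest multiple of $2^{-k}$. We define $\mathsf Y_k$ from $\tilde M$ in the same way. The number of values of these vectors is bounded independently of $N$.

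Put
$$T(t)=\sum_i(x_i-t)_+-\mathbb E\sum_i(x_i-t)_+,\qquad |t|\le R .$$
The sum of the $m$ largest $x_i$ equals $\min_t\,(mt+\sum_i(x_i-t)_+)$. For spectra in $[-R,R]$ it follows that
$$
\|x-x'\|_*\le\|T-T'\|_\infty . \tag{2.3}
$$

**Lemma 2.** *We have $\mathbb E\|T\|_\infty^4\le C$. There are numbers $\varepsilon_k\to0$ such that any two copies $x,x'$ of the spectrum with $\mathsf X_k(x)=\mathsf X_k(x')$ satisfy $\mathbb E\|T-T'\|_\infty^2\le\varepsilon_k+o(1)$.*

*Proof.* Interpolate $T$ linearly on successive dyadic grids. Each of the $O(2^j)$ corrections at level $j$ is $O(2^{-j})$ times a centred tent statistic. By (2.1), their maximum has $L^4$ norm $O(j2^{-3j/4})$. The values $T(\pm R)$ are controlled by (2.1) and (P1). This proves the moment bound, and shows that the laws of $T$ are tight in $C[-R,R]$.

Up to negligible errors, the centred traces are continuous linear functionals of $T$, so each is bounded in probability. Conversely, for spectra in $[-R,R]$, the moment $\int t^j(T-T')\,dt$ is a fixed combination of the differences of the first $j+2$ traces. On a compact subset of $C[-R,R]$, a function with sufficiently many sufficiently small moments is uniformly small. Hence $\|T-T'\|_\infty$ is small in probability for large $k$, and the fourth moment bound finishes the proof. ∎

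### 2.3 Large N limit

The spectral measures of $M$ and $\tilde M$ converge to deterministic limits $\mu$ and $\tilde\mu$. This is [3, Theorem 1.1] when both degrees are at least 4. If one potential is quadratic, the other matrix follows a one-matrix model, and the first is an affine function of it plus an independent Gaussian matrix, so convergence is classical. Let $\omega(z)=\int d\mu(t)/(z-t)$, and define $\tilde\omega$ likewise.

We construct the spectral curve as in the theory of commuting difference operators [14]. By (P1) and (P2), we may pass to a subsequence along which the matrix entries near $(N,N)$ and the ratios $h_{N+n}/h_N$ converge. We may also assume that $p_{N+n}/p_N$ and $q_{N+n}/q_N$ converge off $[-R,R]$. Write
$$\psi_n=\lim p_{N+n}/p_N\sim z^n,\qquad\mathcal M=\operatorname{span}\{\psi_n:n\in\mathbb Z\}.$$
By (2.1), $p_N'/(Np_N)\to\omega$. The limits of $\hat x$ and $\hat y$ therefore act on $\mathcal M$ as multiplication by
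$$\lambda=z,\qquad\tilde\lambda=V'(z)-\omega(z).$$

By (P2), $\mathcal M$ is generated over $\mathbb C[\lambda]$ by $d+1$ elements. It contains the ring $\mathcal R=\mathbb C[\lambda,\tilde\lambda]$, because $\psi_0=1$. So $\mathcal R$ is integral over $\mathbb C[\lambda]$. Its fraction field is the function field of a compact Riemann surface $\Sigma$, on which $\lambda$ has degree at most $d+1$.

Expansion at $z=\infty$ defines a point $\infty_+\in\Sigma$ where $\lambda$ has a simple pole. The adjoint operators act on the limits of $q_{N+n}/q_N$ as multiplication by $\lambda=\tilde V'(z)-\tilde\omega(z)$ and $\tilde\lambda=z$. This second embedding of $\mathcal R$ defines a point $\infty_-$ where $\lambda$ has a pole of order $d$. The two points differ, since $V'(\lambda)-\tilde\lambda$ vanishes at the first and has a pole at the second.

Hence $\lambda$ has degree exactly $d+1$ and no other poles, and the $\psi_n$ are meromorphic functions on $\Sigma$. The minimal polynomial $E(z,s)$ of $\omega$ is monic of degree $d+1$ in $s$. In particular, $\mu$ has a continuous density $\rho$, supported on finitely many intervals.

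**Definition.** The potentials are *regular* if (R1)–(R3) hold for $M$, their analogues hold for $\tilde M$, and (R4) holds.

* **(R1)** $\rho>0$ in the interior of its support.
* **(R2)** At each end point $b$ of the support, $\partial_zE$ and $\partial_s^2E$ are nonzero at $(b,\omega(b))$. That is, the edge is a simple branch point at a smooth point of the curve $E=0$.
* **(R3)** For each $\varepsilon>0$ and each fixed $j$, in the model of size $N+j$, all eigenvalues lie within $\varepsilon$ of the support with overwhelming probability.
* **(R4)** $\mu((t,\infty))\ne\tilde\mu((t',\infty))$ whenever $t$ and $t'$ lie in bounded gaps of the respective supports.

These are macroscopic conditions. Condition (R4) is empty if either support is an interval.

**Proposition 2.** *For regular potentials there is a $K$ with the following property. Divide each spectrum into clusters according to the intervals of its support. With overwhelming probability, both spectra are $K$-dense and the two divisions are $K$-separated.*

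**Proposition 3.** *(a) If both supports are intervals and (R3) holds for both matrices, then $\Sigma$ is a sphere and $\psi_n=\zeta^n$. Here $\zeta$ is the coordinate that vanishes at $\infty_-$ and satisfies $\zeta\sim\lambda$ at $\infty_+$.*

*(b) If $\mathcal V$ is convex, the potentials are regular and both supports are intervals.*

These are proved in Appendices 2 and 3.

### 2.4 Any number of cuts

**Theorem 3.** *For regular potentials, $\sup_NI_N<\infty$, and*
$$\lim_{k\to\infty}\limsup_{N\to\infty}I(x;y\,|\,\mathsf X_k,\mathsf Y_k)=0 .$$

*Proof.* Let $\mathbf n$ list the numbers of eigenvalues of $M$ to the right of the midpoints of its gaps. Define $\tilde{\mathbf n}$ likewise.

In the absence of outliers, the difference of two such counts is, up to sign, the slope of $T-T'$ in the middle of a gap. So $|\mathbf n-\mathbf n'|\le C\|T-T'\|_\infty$. By Lemma 2, the mean conditional variance of $(\mathbf n,\tilde{\mathbf n})$ given $(\mathsf X_k,\mathsf Y_k)$ is at most $C\varepsilon_k+o(1)$. An integer variable of small variance has small entropy. Hence $\operatorname{Ent}(\mathbf n,\tilde{\mathbf n}\,|\,\mathsf X_k,\mathsf Y_k)$ tends to 0 in the iterated limit.

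Now condition on $\mathsf X_k,\mathsf Y_k,\mathbf n,\tilde{\mathbf n}$. The two copies in Lemma 1 then have the same clusters. Propositions 1 and 2, (2.3) and Lemma 2 give
$$
I(x;y\,|\,\mathsf X_k,\mathsf Y_k,\mathbf n,\tilde{\mathbf n})\le C\,\mathbb E\big[\|T-T'\|_\infty\|\tilde T-\tilde T'\|_\infty\big]+o(1)\le C\varepsilon_k+o(1), \tag{2.4}
$$
where $\tilde T$ is defined from $y$. The conditional form of (2.2) gives the stated limit. Boundedness follows from (2.2) with one fixed $k$. ∎

### 2.5 One cut: smoothed two-point functions and the limit

Suppose the potentials are regular and both supports are intervals. By Proposition 3(a),
$$
\lambda=\zeta+\sum_{k=0}^{\deg\tilde V'}\alpha_k\zeta^{-k},\qquad\tilde\lambda=\gamma\zeta^{-1}+\sum_{k=0}^{\deg V'}\tilde\alpha_k\zeta^k,\qquad\gamma=\lim\frac{h_N}{h_{N-1}}>0 .
$$
Up to the scale of $\zeta$, this is the parametrization used in [1]. It is determined by $\omega$. So, along the full sequence, $\hat x$ and $\hat y$ converge near $(N,N)$ to the Laurent matrices with these symbols.

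For Laurent polynomials $a=\sum a_m\zeta^m$ and $b=\sum b_m\zeta^m$, put $Q(a,b)=\sum_{m\ge1}m\,a_mb_{-m}$. The centred traces of $M^j$ and $\tilde M^j$ converge jointly to centred Gaussian variables $\xi_j$ and $\tilde\xi_j$ with
$$
\mathbb E\xi_i\xi_j=Q(\lambda^i,\lambda^j),\qquad\mathbb E\xi_i\tilde\xi_j=Q(\lambda^i,\tilde\lambda^j),\qquad\mathbb E\tilde\xi_i\tilde\xi_j=Q(\tilde\lambda^i,\tilde\lambda^j). \tag{2.5}
$$
These covariances encode the two-loop functions of [1, 2].

For completeness we recall the argument for (2.5), which is due to Breuer and Duits [16]. Let $\Pi$ project onto the span of the $p_n$ with $n<N$. The formal generating function of the joint moments is $\det(\Pi e^{g(\hat y)}e^{f(\hat x)}\Pi)$. Differentiate its logarithm with respect to a rightmost factor $e^{ta}$, and call $G$ the product of the other factors. Apart from the mean, one obtains
$$\operatorname{tr}\big[(\Pi G\Pi)^{-1}\Pi G(1-\Pi)a\Pi\big].$$
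Each Taylor coefficient involves boundedly many entries near $(N,N)$, so we may pass to the Laurent matrices. Then $G=e^{b_+}e^{b_-}$, where $b_+$ contains the positive powers of the total exponent $b$. The trace becomes
$$\operatorname{tr}\big(e^{-b_-}\Pi a\Pi e^{b_-}-\Pi a\Pi\big)=\operatorname{tr}[\Pi a\Pi,b_-]=Q(a,b),$$
taken on the range of $\Pi$. It is linear in $b$, so all cumulants of order at least three vanish.

Let $\mathcal H$ and $\tilde{\mathcal H}$ be the closed spans of the $\xi_j$ and of the $\tilde\xi_j$ in $L^2$. The *canonical correlations* $\sigma_j$ are the singular values of the orthogonal projection of $\mathcal H$ to $\tilde{\mathcal H}$.

**Theorem 4.** *Assume that the potentials are regular and both supports are intervals. This holds in particular if $\mathcal V$ is convex. Then:*

*(a) The mutual information converges:*
$$\lim_{N\to\infty}I_N=-\frac12\sum_j\log(1-\sigma_j^2)\in(0,\infty).$$

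*(b) Let $P_N$ be the joint law of the spectra and $P_N^\otimes$ the product of its marginals. Let $P_{N,k}$ be $P_N^\otimes$ reweighted by the function of $(\mathsf X_k,\mathsf Y_k)$ that gives this pair its true law. The relative entropy of $P_N$ with respect to $P_{N,k}$ tends to 0 as $N\to\infty$ and then $k\to\infty$. So does their total variation distance.*

*(c) A sequence of events has probability tending to 0 under $P_N$ if and only if it does under $P^\otimes_N$.*

*Proof.* There is now only one cluster, so Proposition 1 applies without conditioning on counts. Condition on $\mathsf X_k$ alone. The argument for (2.4), with Cauchy–Schwarz, gives
$$I(x;y\,|\,\mathsf X_k)\le C\sqrt{\varepsilon_k}+o(1),$$
and likewise for $\mathsf Y_k$. By the chain rule,
$$
0\le I_N-I(\mathsf X_k;\mathsf Y_k)\le I(x;y\,|\,\mathsf X_k)+I(x;y\,|\,\mathsf Y_k)\le C\sqrt{\varepsilon_k}+o(1). \tag{2.6}
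$$
The difference $I_N-I(\mathsf X_k;\mathsf Y_k)$ is exactly the relative entropy in (b). With Pinsker's inequality, this proves (b).

For fixed $k$, $I(\mathsf X_k;\mathsf Y_k)$ converges to the corresponding quantity for the Gaussian variables (2.5). As $k\to\infty$, that quantity tends to the mutual information $I(\xi;\tilde\xi)$ of the two infinite sequences, by data processing and lower semicontinuity. So (2.6) gives $I_N\to I(\xi;\tilde\xi)$.

This limit is finite by Theorem 3, and positive because $\mathbb E\xi_1\tilde\xi_1=\gamma>0$. By the Gelfand–Yaglom theorem [17], when two jointly Gaussian families have finite mutual information, the projection is Hilbert–Schmidt and the information is the sum in (a).

Finally, with no conditioning, Lemmas 1 and 2 and Propositions 1 and 2 bound the relative entropies between $P_N$ and $P_N^\otimes$ in both directions. This implies (c). ∎

For example, take $V(t)=\tilde V(t)=t^2/(2q)$ with $0<q<1$. Chebyshev polynomials diagonalize (2.5), and $\sigma_j=q^j$. The limit is $-\frac12\log\prod_{j\ge1}(1-q^{2j})$.

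### 2.6 A critical point

Regularity cannot simply be dropped. Take $r>1$ and
$$\tilde V(t)=\frac{t^2}2,\qquad V(t)=\frac{t^2}2+\frac{(t/r)^4}4-(t/r)^2 .$$
Then $M/r$ follows the critical quartic one-matrix model, with density $\frac1{2\pi}t^2\sqrt{4-t^2}$. Moreover $\tilde M=M+G$, where $G$ is an independent GUE matrix with entries of variance $1/N$.

Here $\int t^{-2}d\mu(t)=r^{-2}<1$. Under this condition, Claeys, Kuijlaars, Liechty and Wang [18] proved that the eigenvalues of $\tilde M$ near 0, magnified by a constant times $N^{1/3}$, converge to the Painlevé II determinantal process. Thus, with $m=\min_j|y_j|$, the variable $N^{1/3}m$ has a limit law without atoms.

On the other hand, $m$ is a 1-Lipschitz function of $G$, and its conditional law given $M$ depends only on $x$. By Gaussian concentration, the event $|m-\mathbb E(m\,|\,x)|\le N^{-2/5}$ has probability tending to 1 under $P_N$. Under $P_N^\otimes$ its probability tends to 0. The two laws are therefore asymptotically singular, and $I_N\to\infty$.

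### 2.7 Conclusions

For regular potentials, the weak correlation found in [1] is a property of the entire spectra: they share a bounded amount of information. With one cut each, that information is computed exactly by the smoothed two-point functions. At a critical point, one spectrum can determine the microscopic position of an eigenvalue of the other.

We have not identified the asymptotic value of $I_N$ for several cuts. Potentials violating (R4), such as two symmetric double wells, are covered only by Theorem 2. We do not know whether the exponent $1/2$ in that theorem is optimal over all polynomial potentials.

## Appendix 1. Bounds on the orthogonal polynomials

**Proof of (P1).** If both potentials are quadratic, the tail bound is that of the GUE. Otherwise, rescale $(M,\tilde M)$ to $(\theta M,\tilde M/\theta)$ so that both potentials are at least $3t^2-C$.

Condition on all the unordered eigenvalues except one eigenvalue of $M$. Let $t$ exceed all of them, and 1, in modulus. Then $|\partial_{x_i}F|\le N|t|$. The mean of $\log|t'-x_k|$ over $t'\in[-1,1]$ is at least $-1$. By Jensen's inequality, the conditional density at $t$ is at most
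$$(2e|t|)^{2n}\exp(-NV(t)+2Nt^2+CN).$$
The same holds for $\tilde M$, and integration gives the tail bound.

For large $t$, the event $\|M\|\le t/2$ contributes at least $\frac12(t/2)^n$ to $p_n(t)=\mathbb E_n\det(t-M)$. Negative values require $\|M\|>t$, and contribute less by the tail bound. So $p_n(t)\neq0$, and similarly $p_n(-t)\ne0$.

Interlacing is known [10], and we shall need its proof again. Suppose a nonzero real polynomial $P$ is orthogonal to all polynomials of degree less than $n$. Then $\hat P(t)=\int P(s)e^{-N\mathcal V(s,t)}ds$ changes sign at least $n$ times. The kernel $e^{Nst}$ does not increase the number of sign changes, so $P$ also changes sign at least $n$ times. Thus every real combination of $p_n$ and $p_{n+1}$ has real simple zeros, which is equivalent to interlacing.

**Proof of (P2).** The adjoint of $\hat x$ is $\tilde V'(t)-\frac1N\partial_t$. This gives the band structure, and shows that the coefficient of $p_{n-d}$ in $\hat xp_n$ is a fixed nonzero multiple of $h_n/h_{n-d}$.

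To bound the entries we argue as in [12]. By (P1), each Laurent coefficient at infinity of $p_n'/(Np_n)$ and of $p_{n-j}/p_n=z^{-j}+\cdots$ is bounded. The entries of $\hat x$ and $\frac1N\partial_s$ near the diagonal are obtained from these by solving a triangular system with unit diagonal. So they are bounded, and so are those of $\hat y$. One of the latter is $h_n/h_{n-1}$.

Finally, $\frac nNh_{n-1}=\langle(V'(\hat x)-\hat y)p_n,q_{n-1}\rangle\le Ch_n$, because the adjoint operators have bounded entries in the basis $q_n$.

**Proof of (P3).** Orthogonality and integration by parts give
$$p_n(z)c_n(z)=\int\frac{p_n\chi_n}{z-t}\,dt=\int\frac{\nu(t)}{(z-t)^2}\,dt,\qquad\nu(t)=\int_t^\infty(\varrho_{n+1}-\varrho_n).$$
It suffices to show that $0\le\nu\le1$.

All off-diagonal second derivatives of $\log\tau_n$ are nonnegative. For a pair $(x_i,y_j)$ this is (1.4). As a function of $x_i$ and $x_k$, we have $\tau_n=f(x_i)g(x_k)-g(x_i)f(x_k)$ for some $f,g$. Hence $\tau_n^2\partial_{x_i}\partial_{x_k}\log\tau_n$ is the product of the values of $fg'-f'g$ at $x_i$ and $x_k$. By (1.1), this Wronskian has constant sign.

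The density of the ordered spectra is proportional to $\Delta(x)\Delta(y)\tau_n\prod e^{-NV-N\tilde V}$, and is therefore log-supermodular. By the FKG inequality [19], multiplying it by a decreasing function lowers the mean of every increasing function.

In size $n+1$, condition on the two largest eigenvalues $x_{n+1}=a$ and $y_{n+1}=b$. The others have the density of size $n$, multiplied by
$$\mathbf 1\{x_n<a,\ y_n<b\}\prod_i(a-x_i)(b-y_i)\cdot\tau_{n+1}/\tau_n .$$
This factor is decreasing. Indeed, $\partial_{x_i}\log\tau_{n+1}$ increases with $a$ and $b$, and tends to $\partial_{x_i}\log\tau_n$ as $a=b\to\infty$. The same holds for $y_i$. Hence $\nu\le1$. Conditioning on the two smallest eigenvalues gives $\nu\ge0$. ∎

## Appendix 2. The local density of eigenvalues

We prove Proposition 2. It is enough to treat $M$.

**The differential system.** We use the Darboux–Christoffel duality of Bertola, Eynard and Harnad [11]. Put $\Psi=(p_{N-d},\dots,p_N)^T$. By (P2), every $p_n$ with $n=N+O(1)$ is a combination of the components of $\Psi$ with bounded polynomial coefficients. Counting dimensions shows that this representation is unique among coefficients of bounded degree. Thus
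$$\Psi'=NL_N\Psi,$$
where $L_N(z)$ is a real polynomial matrix with bounded degree and coefficients.

Let $H(z,t)=\sum_{n<N}p_n(z)\chi_n(t)$. The recurrence telescopes to $(z-t)H(z,t)=\Psi(z)\cdot\Phi(t)$. The components of $\Phi$ are bounded combinations of the $\chi_n$ with $n=N+O(1)$.

The sum $(\partial_z+\partial_t)H$ also telescopes to indices $N+O(1)$. Apply $\partial_z+\partial_t$ to the last identity, compare the coefficients of $\Psi(z)$, and set $z=t$. We obtain
$$
\Phi'=-NL_N^T\Phi,\qquad\Psi\cdot\Phi=0,\qquad\varrho_N=N(L_N\Psi)\cdot\Phi. \tag{A.1}
$$

For a component $p=\Psi_j$, put $s=p'/(Np)$ and $\psi=\Psi/p$. Then
$$
(L_N-s)\psi=r,\qquad r=\psi'/N,\qquad|r_k|\le C|\psi_k|/(N\eta), \tag{A.2}
$$
by (P1). So $s$ is an eigenvalue of a matrix within $O(1/N\eta)$ of $L_N$.

Since $s\to\omega$, every limit of $E_N(z,s)=\det(s-L_N(z))$ vanishes on $\omega$ and is monic of degree $d+1$. Hence $E_N\to E$. The limit points of $L_N$ form a compact set, so we may assume $L_N\to L$ and still obtain uniform constants.

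Fix a real $t_0$, and consider the part $N\eta\ge\ell^{1/4}$ of a small rectangle above $t_0$. There $s(z)$ is close to some root of $E(t_0,\cdot)$. By connectedness, that root is $\omega(t_0+i0)$. In the interior of the support, (R1) now gives $-\operatorname{Im}s\asymp1$.

**Near an edge.** Let $b$ be a right end point; left end points are treated in the same way. By (R2), the two roots of $E_N$ near $\omega(b)$ are
$$s_\pm(z)=m_N(z)\pm k_N(z)\sqrt{z-b_N}.$$
Here $b_N\to b$ is real, $m_N$ and $k_N$ are bounded real analytic functions, and $k_N(b)\ge c$. Put $\kappa=|z-b_N|$.

Since $\partial_zE\ne0$, the matrix $L(b)-\omega(b)$ has rank $d$. Choose $j$ so that its kernel vector has a nonzero $j$-th component. Solving $d$ independent rows of (A.2), and applying the adjugate matrix, we find
$$
\psi=\psi^0(z,s)+O(|r|),\qquad(s-s_+)(s-s_-)=O(|r|), \tag{A.3}
$$
with $\psi^0$ analytic and bounded.

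We work in the connected region $N\eta\sqrt\kappa\ge c\ell^{1/3}$ near $b$, and shrink it by constant factors finitely many times. Suppose $|r|\le\Theta$ on the disc of radius $\eta/2$ about $z$. By (A.3), $\psi$ is within $C(\sqrt\kappa+\sqrt\Theta)$ of a constant on this disc. Cauchy's estimate gives
$$|r(z)|/\kappa\le C\ell^{-1/3}\big(1+\sqrt{\Theta/\kappa}\big).$$
Starting from (A.2), finitely many iterations give $|r|=o(\kappa)$. By connectedness, $s=s_-+O(|r|/\sqrt\kappa)$.

Now apply Cauchy's estimate to $\psi-\psi^0(z,s_-(z))$. This gives $|r(z)|\le C/(N\sqrt\kappa)+C\ell^{-1/3}\Theta$. Iterating again,
$$
s=s_-+O\big(1/(N\kappa)\big). \tag{A.4}
$$
In particular, $-\operatorname{Im}s\asymp\sqrt\kappa$ when $\operatorname{Re}z\le b_N$.

**No eigenvalues beyond the edge.** Let $t=b_N+\kappa$, with $\kappa$ small and $\kappa\ge w/4$. Take $\eta=\ell^{1/3}/(N\sqrt\kappa)=o(\kappa)$. By (A.4),
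$$|\operatorname{Im}s(t+i\eta)|\le C\big(\eta/\sqrt\kappa+1/(N\kappa)\big)=o\big(1/(N\eta)\big).$$
So $t$ is not a zero of $p$.

For $\kappa\ge w$, the functions $s$ and $\psi$ are thus analytic on a disc of radius $c\kappa$ about $t$. On this disc $|s'|\le C|\operatorname{Im}s(t+i\kappa)|/\kappa\le C\kappa^{-1/2}$. Hence $s=s_-+o(\sqrt\kappa)$ throughout the disc.

The bound $|\psi|\le C\eta^{-C}$ and subharmonicity of $\log|\psi|$ give $|\psi|\le N^C$ on a smaller disc. Iterating the first relation of (A.3) with Cauchy's estimate then gives $r=O(1/(N\kappa))$. Therefore $\psi=\psi^0(z,s_-)+o(\sqrt\kappa)$.

Replace column $j$ of $L_N-s$ by $\psi$. The resulting matrix has determinant $\pm\partial_sE_N(z,s_-)+o(\sqrt\kappa)$, which is of exact order $\sqrt\kappa$. So there is an analytic matrix $B=O(\kappa^{-1/2})$ such that $\phi-(L_N-s)B\phi$ is a multiple of $\psi$, for every vector $\phi$.

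By (A.1), the vector $\hat\Phi=p\Phi$ satisfies $\hat\Phi'=-N(L_N-s)^T\hat\Phi$ and $\psi\cdot\hat\Phi=0$. For smooth $\phi$ supported in the real diameter of the disc, it follows that
$$
\int\phi\cdot\hat\Phi=\frac1N\int(B\phi)'\cdot\hat\Phi. \tag{A.5}
$$

By (P1) and (P3), $\hat\Phi$ is the jump across $\mathbb R$ of an analytic function of size $O(\eta^{-C})$. It is therefore a distribution of fixed order, uniformly in $N$. Let $f$ be a bump function at scale $\kappa$ about $t$, and start from $\phi=NfL_N\psi$. The left side of (A.5) is then $\int f\varrho_N$. Each use of (A.5) gains a factor $O(1/(N\kappa^{3/2}))=O(1/\ell)$. Hence $\int f\varrho_N=O(N^{-A})$ for every $A$.

Together with (R3), this shows that, with overwhelming probability, all eigenvalues lie within $w$ of the intervals with end points $b_N$.

*Remark.* Suppose that $t$ is outside the support and that $\omega(t)$ is a simple root of $E(t,\cdot)$. The same proof, with $\kappa$ replaced by 1, excludes eigenvalues near $t$ with overwhelming probability, in every size $N+j$. It uses none of (R1)–(R4).

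**Conclusion.** Let $t$ lie in one of these intervals, at distance $\kappa$ from the nearest end point. For small $\eta$ with $N\eta\sqrt{\kappa+\eta}\ge\ell$, we have shown that
$$-\operatorname{Im}s(t+i\eta)\asymp\sqrt{\kappa+\eta}.$$
So at most $CN\eta\sqrt{\kappa+\eta}$ zeros lie within $\eta$ of $t$. Summing this bound over dyadic scales, the zeros farther than $A\eta$ from $t$ contribute $O(A^{-1/2}\sqrt{\kappa+\eta})$ to $\operatorname{Im}s$. For a large constant $A$, at least $cN\eta\sqrt{\kappa+\eta}$ zeros therefore lie within $A\eta$ of $t$.

By interlacing, (2.1) and a union bound on a fine grid, both estimates hold for the eigenvalues, with other constants and overwhelming probability.

Let $t$ be the midpoint of $[x_k,x_{k+\ell}]$. The upper bound at the end points gives $\kappa+w\ge c((d_k+\ell)/N)^{2/3}$. If $\kappa\le w$, then $x_{k+\ell}-x_k\le4w$. Otherwise the lower bound gives $x_{k+\ell}-x_k\le C\ell/(N\sqrt\kappa)$. In both cases (1.5) holds. Separation follows from (2.1), (R3) and (R4). ∎

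## Appendix 3. The real points of the spectral curve

We prove Proposition 3. The principle that positivity constrains the real points of a spectral curve comes from finite-gap theory [15]. We use the theorems of Weierstrass, Cousin and Runge on open Riemann surfaces [20].

Complex conjugation acts on $\Sigma$ and fixes $\infty_\pm$. The functions $\lambda$, $\tilde\lambda$ and $\psi_n$ are real for this action. The resolvents $\omega$ and $\tilde\omega$ define embeddings $\iota_1$ and $\iota_2$ of the complements of the two supports into $\Sigma$, with $\lambda\circ\iota_1=\tilde\lambda\circ\iota_2=\mathrm{id}$.

If $f\in\mathcal R$ has order $k$ at $\infty_-$, the adjoint action shows that the lowest index occurring in $f\psi_n$ is $n+k$. Writing $\psi_n$ as a quotient of elements of $\mathcal R$, we see that it has order $n$ at $\infty_-$. Moreover $\psi_1\tilde\lambda$ tends to $\lim h_{N+1}/h_N>0$ at that point.

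Let $\mathcal D$ be the smallest effective divisor bounding the poles of the elements of $\mathcal M$ away from $\infty_\pm$. We regard these elements as sections of $\mathcal O(\mathcal D)$, and count their zeros accordingly. They have no common zero.

Let $Z$ be the finite zero set of the conductor of $\mathcal R$ in its integral closure. A section with poles only at $\infty_\pm$ belongs to $\mathcal M$ as soon as it agrees with an element of $\mathcal M$ to a sufficiently high fixed order on $Z$. Put $\mathcal M_+=\operatorname{span}\{\psi_n:n\ge0\}$, the part of $\mathcal M$ regular at $\infty_-$. By interpolation, $\mathcal M_+$ contains real elements with no zero on $Z$.

**Counting zeros.** Let $J,\tilde J$ be compact intervals containing the respective spectra with probability tending to 1, in every size $N+j$. The choice $[-R,R]$ is always possible. Put
$$X=\Sigma\setminus\big(\iota_1(\hat{\mathbb C}\setminus J)\cup\iota_2(\hat{\mathbb C}\setminus\tilde J)\big).$$
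We claim:
$$
\text{every nonzero real }\phi\in\mathcal M_+\text{ has at least }\deg\mathcal D\text{ zeros in }X. \tag{A.6}
$$

Restrict the weight to $J\times\tilde J$. This multiplies the $h_n$ by $1+o(1)$. On a large circle it does the same to $p_n$ and $q_n$, by Cauchy–Schwarz and the first formula of Section 2.2. So the restricted polynomials have the same ratio limits, and the same limiting recurrence coefficients. We use the restricted polynomials for the rest of the proof of (A.6).

Let $P\ne0$ be a real combination of $p_n,\dots,p_{n+m}$. The Cauchy transform of $\hat P$ is $O(z^{-n-1})$. Suppose it has $k$ further zeros in $\hat{\mathbb C}\setminus\tilde J$, and let $\pi$ be the real polynomial vanishing at the finite ones. By contour integration, $\hat P/\pi$ is orthogonal to the polynomials of degree less than $n+k$. So $\hat P$, and hence $P$, changes sign at least $n+k$ times. Thus $P$ has at most $m-k$ zeros off $J$.

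Let $\tilde c_n$ be the Cauchy transform of $\hat p_n$. The cases $m=0,1$ show that $\tilde c_{n+1}/\tilde c_n$ is analytic off $\tilde J$ and nonreal off $\mathbb R$. It is therefore the Cauchy transform of a positive measure of mass $h_{n+1}/h_n$, and these ratios form a normal family.

Their Laurent coefficients are determined recursively by the recurrence for multiplication by $t$. The limit of this recurrence is satisfied by the $\psi_n\circ\iota_2$, which have the same orders at infinity. Hence $\tilde c_{N+n}/\tilde c_N\to\psi_n\circ\iota_2$ off $\tilde J$. By interlacing, also $p_{N+n}/p_N\to\psi_n\circ\iota_1$ off $J$.

In particular $\mathcal D$ is supported in $X$. If $\phi$ has a pole of order $m$ at $\infty_+$, it has $m+\deg\mathcal D$ zeros in all. By Hurwitz's theorem, at most $m$ of them are outside $X$. This proves (A.6).

**Moving zeros.** Let $\phi\in\mathcal M_+$ be real, with no zero on $Z$. On the open surface $\Sigma\setminus\{\infty_+\}$ we can perform two operations.

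1. Remove a conjugate pair of zeros, or a real double zero. To do so, take a holomorphic function with a single simple zero, and divide by the product of this function and its conjugate.
2. Move a real zero along a real segment $[P,P']$ that avoids $Z$. To do so, multiply by $e^v$, where $v$ is real and holomorphic off the segment, and $v-\log\frac{t-t(P')}{t-t(P)}$ is holomorphic near it. Here $t$ is a real local coordinate, and $v$ exists by Cousin's theorem.

The multipliers are nonzero on $Z$ and positive at its real points. Multiplying by the exponential of a real holomorphic function therefore restores the original jets on $Z$.

By Runge's theorem, followed by symmetrization and a small correction of the jets, the resulting section is a locally uniform limit of real elements of $\mathcal M_+$. Since $X$ is compact, this section still has at least $\deg\mathcal D$ zeros in $X$.

**The two halves of the curve.** Removing all nonreal zeros shows that $\phi$ has at least $\deg\mathcal D$ real zeros in $X$. By perturbation, this holds for every nonzero real element of $\mathcal M_+$.

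A real combination of $\psi_0$ and $\psi_1$ has at most $\deg\mathcal D+1$ zeros, so all of them are real. Hence $\psi_1$ takes real values only on the real locus. This locus is thus the boundary of $\Sigma^+=\{\operatorname{Im}\psi_1>0\}$, and we orient it as such.

From the behaviour of $\psi_1$ at $\infty_\pm$, the set $\Sigma^+$ contains
$$S_1=\iota_1(\{\operatorname{Im}z>0\}),\qquad S_2=\iota_2(\{\operatorname{Im}z<0\}).$$
On $\partial S_1$ we have $\operatorname{Im}\lambda=0$ and $\operatorname{Im}\tilde\lambda=\pi\rho$. On $\partial S_2$ we have $\operatorname{Im}\tilde\lambda=0$ and $\operatorname{Im}\lambda=-\pi\tilde\rho$. The set $\Omega=\Sigma^+\setminus(\bar S_1\cup\bar S_2)$ stays away from the poles. By the maximum principle,
$$
\operatorname{Im}\lambda<0<\operatorname{Im}\tilde\lambda\quad\text{on }\Omega. \tag{A.7}
$$
So far the potentials are arbitrary.

**Proof of (a).** Let the supports be $[a,b]$ and $[\tilde a,\tilde b]$. By (R3) we may let $J,\tilde J$ shrink to the supports in (A.6). The real points outside $X$ then form two open arcs, $A_1\ni\infty_+$ and $A_2\ni\infty_-$.

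Apart from finitely many points, the rest of the real locus borders $\Omega$. By (A.7), $\lambda$ strictly decreases along it. Consequently no real oval is contained in $X$.

Along $A_1$, the function $\lambda$ runs from $b$ through $\infty$ to $a$. It cannot return to $b$ while decreasing, so $A_2$ lies on the same oval. The real part of $X$ thus consists of at most two arcs. One starts at $\lambda=a$, and on it $\lambda\le a$. The other ends at $\lambda=b$, and on it $\lambda\ge b$. Hence $\lambda$ is injective on the real part of $X$.

Take a real $\phi\in\mathcal M_+$ with no zero on $Z$, and cut the oval at $\infty_+$ and at the points of $Z$. Multiplying $\phi$ by factors $\lambda-t$ with generic real $t$, we arrange that each piece contained in $X$ carries an even number of zeros. Injectivity lets us adjust these parities one at a time.

Merge these zeros in pairs and remove them. On the other pieces, move the zeros out of $X$. Remove the nonreal zeros. No zero is left in $X$, so $\deg\mathcal D=0$.

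Thus $\psi_1$ has a single simple pole, and is the coordinate $\zeta$. Comparing divisors and leading terms gives $\psi_n=\zeta^n$.

**Proof of (b).** By convexity there is an $\alpha>0$ with $V''\ge\alpha$ and $\tilde V''\ge1/\alpha$. Put $\varphi=\tilde\lambda-\alpha\lambda$.

By (A.7), $\operatorname{Im}\varphi>0$ on $\Omega$. The same holds in $S_1$ and $S_2$ close to any bounded part of the real axis, by Taylor's formula and the bounds $|\operatorname{Im}\omega|,|\operatorname{Im}\tilde\omega|\ge c\eta$. In that part of $S_2$ we also have $\operatorname{Im}\lambda<0$.

By the open mapping theorem, every point where $\lambda$ and $\tilde\lambda$ are finite and real is a real point of $\Sigma$. At such a point, $\varphi$ is a local coordinate that increases along the real locus. Each oval therefore contains a pole, and the two poles cut the real locus into exactly two arcs.

Let $a$ and $b$ be the smallest and largest points of the support of $\mu$. On the arc leaving $\infty_+$, the function $\lambda$ first increases from $-\infty$ to $a$. The arc then leaves $\bar S_1$, and outside $\bar S_1$ the function $\lambda$ decreases. It cannot meet $\bar S_1$ again, because it has already visited all real points of $\bar S_1$ with $\lambda<a$. So $\lambda\le a$ on this arc. Likewise $\lambda\ge b$ on the other arc.

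No real point has $a<\lambda<b$. Hence $\rho>0$ on $(a,b)$, the support is an interval, and (R1) holds.

The pair $(\lambda,\varphi)$ is an injective immersion on the two arcs, and no nonreal point has a real image. So the curve $E=0$ is smooth at all its real points. By the Remark in Appendix 2 and the tail bound, (R3) holds.

At an edge, $\lambda$ has a local extremum along the real locus, so its local degree is even. If that degree were at least 4, two sectors of $\Sigma^+$ at this point would have $\operatorname{Im}\lambda>0$. Both would lie in $S_1$, where $\lambda$ is injective. So the degree is 2, which gives (R2).

The same arguments apply to $\tilde M$, and (R4) is empty. ∎
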